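# Lower bounds on the number of long-wavelength modes in the Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Verbaarschot observed that the number variance of the Sachdev-Ye-Kitaev (SYK) model agrees with random matrix theory once a few Q-Hermite modes are fitted to each realization. For $N$ fermions with $q$-body interactions, they estimated that the fit has to be taken to order $N\log N/(2q)$. We prove lower bounds on the number of modes, for Gaussian couplings, even $q$ and fits that are linear in their parameters.

For fixed $q$ and a central window of extensive width, the number variance is exponentially large unless the number of modes is at least proportional to $N$, whatever basis is used. For $q\to\infty$ with $q=o(N)$ and a window covering the whole spectrum, every basis needs $(1-o(1))(N/4q)\log q$ even modes. This corresponds to Q-Hermite order $(N/2q)\log q$.

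On a central window of a fixed number of standard deviations, the Q-Hermite fit at fixed $q$ needs order $(1-o(1))N/\log_2N$. This is optimal provided that some fit of order $N^{1+o(1)}$ with subexponential coefficients restores spectral rigidity. In the double scaling limit, the Q-Hermite fit on such a window fails at all orders up to $N^{3/4}/\log N$, far beyond the estimate.

## 1 Introduction

The levels of the SYK model [2] show the correlations of random matrix theory (RMT) at short distances [3, 4]. At longer distances the number variance grows quadratically, mainly because the width of the spectrum varies between realizations [5, 6, 7]. Removing such collective fluctuations mode by mode is an old idea in nuclear physics [8].

Jia and Verbaarschot [1] carried this out with Q-Hermite polynomials. For $N=32$ and $q=4$, a fit of order eight to the central part of each spectrum gave agreement with RMT over about 2000 level spacings. They proposed that the number of nonuniversal modes is of order $N$. To estimate it, they identified the $k$-th mode with double-trace diagrams that have $k$ cross links. The nested diagram among these is known exactly [4], and approaches its limiting value at
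$$k\approx \frac{N}{2q}\log N. \tag{1.1}$$
They left open both the diagrams with intersecting links and the relation to unfolding.

Since then, the lowest collective modes have been computed in the large-$N$ expansion [9]. Numerical work on the complex SYK model has suggested that a bounded number of well-chosen modes might be enough [10]. Rigorous results include the global density [11], a central limit theorem governed by the scale mode [12] and a mesoscopic local law [13]. At fixed $q$ these results have power-law accuracy, whereas RMT rigidity is a statement of exponential accuracy. We know of no earlier proof of a lower bound on the number of modes that grows with $N$.

The aim of this paper is to find how far the number of modes can be reduced. We measure energy in units of the standard deviation of the spectrum and obtain three results.

* **Arbitrary basis.** For fixed $q$ and a window $|x|\le w\sqrt N$, at least $cN$ modes are needed. For $q=N^a$ with $0<a<1$ and a window covering the spectrum, the bound corresponds to Q-Hermite order $a-o(1)$ times (1.1).
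* **Q-Hermite basis, fixed window, fixed $q$.** This is the setting of the numerical work in [1]. The order cannot be less than $(1-o(1))N/\log_2N$. If order (1.1) suffices, with subexponential coefficients, then $(1+o(1))N/\log_2N$ suffices as well.
* **Q-Hermite basis, fixed window, $q\propto\sqrt N$.** The order must exceed $N^{3/4}/\log N$, although (1.1) is only of order $\sqrt N\log N$.

The first result requires control of the signs of intersecting diagrams. We split the fermions into two halves, which turns each diagram into a square. A similar doubling removes sign problems in fermionic Monte Carlo simulations, see for example [15]. The other two results combine the exact scale fluctuations with the singularities of the Q-Hermite weight. At fixed $q$ we adapt the method of Hermite and Mahler [16] from transcendence theory.

The model is introduced in section 2 and the number variance in section 3. Arbitrary bases are treated in section 4 and the Q-Hermite fit in section 5. Section 6 discusses what remains open. Two approximation lemmas are proved in appendices A and B.

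## 2 The SYK model

Let $N$ and $q$ be even, with $2\le q\le N/4$. The Hamiltonian is
$$H=M^{-1/2}\sum_{\alpha}J_\alpha\Gamma_\alpha,\qquad M=\binom Nq,\qquad \Gamma_\alpha=i^{q/2}\gamma_{i_1}\cdots\gamma_{i_q}.$$
Here $\alpha=\{i_1<\dots<i_q\}$, $\{\gamma_i,\gamma_j\}=2\delta_{ij}$, and the $J_\alpha$ are independent standard Gaussians. We write $\langle\cdot\rangle$ for the ensemble average, $\|F\|_2=\langle|F|^2\rangle^{1/2}$, and $\operatorname{tr}$ for the normalized trace. The Clifford algebra and Wick's theorem give
$$\Gamma_\alpha\Gamma_\beta=(-1)^{|\alpha\cap\beta|}\Gamma_\beta\Gamma_\alpha,\qquad \langle\operatorname{tr}H^{2s}\rangle\le(2s-1)!!\le s^s. \tag{2.1}$$

The Hamiltonian has two chirality blocks of dimension $D=2^{N/2-1}$. We denote by $\rho$ the spectral measure of one block, normalized to one. Conjugation by $\gamma_1$ exchanges the blocks and changes only the signs of some couplings. The two spectra therefore have the same distribution.

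The nested diagram with $k$ cross links is [4, 1]
$$t_k=2^{-N}\sum_{m=0}^N\binom NmT_m^k,\qquad T_m=\frac1M\sum_\alpha(-1)^{|\alpha\cap\mu|}\quad(|\mu|=m). \tag{2.2}$$
We call a tuple of sets *closed* if every index lies in an even number of them. By Fourier inversion on $\mathbb Z_2^N$, $t_k$ is the probability that $k$ independent uniform $q$-sets form a closed tuple. It is nonincreasing along even $k$.

Put $\eta=T_q$ and $E_0=2/\sqrt{1-\eta}$. For $\eta=e^{-\lambda}\in(0,1)$ and $u=x/E_0=\sin\varphi$, the Q-Hermite probability density is [14, 3]
$$\rho_{\rm QH}=c_\eta\sqrt{1-u^2}\prod_{k\ge1}\Big(1-\frac{u^2}{u_k^2}\Big)=\frac{e^{\lambda/8}}{E_0}\sqrt{\frac2{\pi\lambda}}\sum_{k\in\mathbb Z}(-1)^ke^{-2(\varphi-\pi k)^2/\lambda}, \tag{2.3}$$
where $u_k=\cosh(\lambda k/2)$. The second form follows from the Jacobi triple product and Poisson summation.

## 3 Unfolding and the number variance

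A *linear unfolding* on the window $[-W,W]$ assigns to each realization a smoothed density
$$\bar\rho=\rho_0+\sum_{k=1}^Lc_k\rho_k .$$
The $\rho_k$ are nonrandom finite signed measures, which may depend on $N$ and $q$. The $c_k$ are arbitrary measurable functions of the couplings. For example, $\rho_0$ may be the exact average density and the other $\rho_k$ its principal modes of fluctuation. We denote by $d$ the dimension of the span of the even parts of $\rho_1,\dots,\rho_L$, so that $d\le L$.

A *Q-Hermite unfolding of order $l$* is the special case $\bar\rho=\rho_0+\rho_{\rm QH}P_J$, with $P_J$ a random polynomial of degree at most $l$. It has $d\le l/2+1$. The fits in [1] are of this form.

We use intervals that are fixed in energy, and average over both the ensemble and the window. For $0<\Delta\le2W$, the number variance up to length $\Delta$ is
$$\Sigma^2(\Delta)=\sup_{0<h\le\Delta}\frac{D^2}{2W}\int_{-W}^{W-h}\Big\langle\big[(\rho-\bar\rho)((x,x+h])\big]^2\Big\rangle\,dx .$$
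RMT rigidity requires $\Sigma^2=O(\log D)=O(N)$. We will bound from below the relative error
$$\varepsilon=\frac{\Sigma(\Delta)}{D\Delta}.$$
Near the center of the spectrum, $D\Delta$ is comparable to the number of levels in an interval of length $\Delta$. All our bounds on $\varepsilon$ are uniform in $\Delta$.

**Lemma 1.** *If $\psi$ is Lipschitz and vanishes outside $(-W,W)$, then*
$$\Big\|\int\psi\,d(\rho-\bar\rho)\Big\|_2\le16W^2\varepsilon\|\psi'\|_\infty .$$
*If also $\int\psi\,d\rho_k=0$ for all $k\ge1$, the standard deviation of $\operatorname{tr}\psi(H)$ obeys the same bound.*

*Proof.* Let $R(x)=(\rho-\bar\rho)((-W,x])$. Since $\int\psi'=0$,
$$\int\psi\,d(\rho-\bar\rho)=-\frac1{2W}\iint_{[-W,W]^2}\psi'(x)\big(R(x)-R(y)\big)\,dx\,dy .$$
A separation $s\le2W$ can be divided into at most $4W/\Delta$ equal pieces of length at most $\Delta$. The triangle and Cauchy-Schwarz inequalities then give
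$$\int_{-W}^{W-s}\|R(x+s)-R(x)\|_2\,dx\le8W^2\varepsilon .$$
Integrating over $s$ proves the first claim. Under the extra assumption $\int\psi\,d\bar\rho$ is nonrandom. The second claim follows because $\operatorname{tr}\psi(H)$ is the average of two variables distributed as $\int\psi\,d\rho$. ∎

## 4 Double-trace moments and unfolding in an arbitrary basis

In this section we show that the nested diagram with $K$ links bounds from below the fluctuations that survive the removal of somewhat fewer than $K/2$ even modes.

**Theorem 1.** *Let $K$ be even with $2\le K\le\min(N,W^2/3)$, and let $0<\delta\le1$. Every linear unfolding with $d\le(1-\delta)K/2$ satisfies*
$$16K^2W\varepsilon\ \ge\ (3q)^{-6K/\delta}\Big(\frac K{W^2}\Big)^{K/2}t_K^{1/2}-Ke^{-W^2/6}. \tag{4.1}$$

The proof occupies sections 4.1 to 4.3, and the consequences are drawn in section 4.4.

### 4.1 A positive sum of cross-linked diagrams

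For a real polynomial $F$ in the couplings, the Hermite expansion gives
$$\operatorname{Var}F=\sum_{k\ge1}\frac1{k!}\sum_{\alpha_1,\dots,\alpha_k}\langle\partial_{\alpha_1}\cdots\partial_{\alpha_k}F\rangle^2,\qquad\partial_\alpha=\frac\partial{\partial J_\alpha}. \tag{4.2}$$
When $F$ is a trace, the $k$-th term is the sum of all diagrams with $k$ cross links. Individual diagrams can be negative, but (4.2) shows that restricting the index sets on the cross links can only lower the sum.

Put $n=N/2$ and $r=q/2$. For even $k$, let $\mathcal C_k$ be the set of closed $k$-tuples of $r$-subsets of $\{1,\dots,n\}$. Two tuples $a,b\in\mathcal C_k$ define the $q$-sets $\alpha_i=a_i\cup(n+b_i)$. The product $\Gamma_{\alpha_1}\cdots\Gamma_{\alpha_k}$ is then a sign $\tau(a,b)$ times the identity.

For a permutation $\pi$, let $s_\pi(a)$ be the product of $(-1)^{|a_i\cap a_j|}$ over the pairs whose order is reversed by $\pi$. By (2.1),
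$$\Gamma_{\alpha_{\pi(1)}}\cdots\Gamma_{\alpha_{\pi(k)}}=s_\pi(a)\,s_\pi(b)\,\tau(a,b).$$
Given a nonempty $\Omega_k\subset\mathcal C_k$, define
$$\Lambda_k(F)=\frac{M^{k/2}}{k!\,|\Omega_k|^2}\sum_{a,b\in\Omega_k}\tau(a,b)\langle\partial_{\alpha_1}\cdots\partial_{\alpha_k}F\rangle .$$
The Cauchy-Schwarz inequality and (4.2) give
$$\operatorname{Var}F\ge\sum_{k=2,4,\dots,K}k!\,\frac{|\Omega_k|^2}{M^k}\,\Lambda_k(F)^2. \tag{4.3}$$

Differentiating $H^j$ produces $k!\binom jk$ words, in each of which $k$ factors $H$ are replaced by the matrices $M^{-1/2}\Gamma_{\alpha_i}$. Hence $\Lambda_k(\operatorname{tr}H^j)=0$ for $j<k$. For even $j\ge k$, Hölder's inequality for traces gives
$$|\Lambda_k(\operatorname{tr}H^j)|\le\binom jk\langle\operatorname{tr}H^{j-k}\rangle. \tag{4.4}$$
For $j=k$ the sums over $a$ and $b$ factorize:
$$\Lambda_k(\operatorname{tr}H^k)=\frac1{k!}\sum_{\pi}\Big(\frac1{|\Omega_k|}\sum_{a\in\Omega_k}s_\pi(a)\Big)^2. \tag{4.5}$$
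Each pattern of intersections thus contributes a square, and different patterns cannot cancel.

### 4.2 The choice of index sets

**Lemma 2.** *Let $A=9q^2$. For even $k$ with $2\le k\le N$, one can choose $\Omega_k$ so that*
$$\Lambda_k(\operatorname{tr}H^k)\ge A^{-k},\qquad |\Omega_k|^2M^{-k}\ge A^{-3k}t_k .$$

*Proof.* We first compare $|\mathcal C_k|$ with $t_k$. Let $\tilde T(\mu)$ be the average of $(-1)^{|\alpha\cap\mu|}$ over the sets $\alpha$ that have $r$ indices in each half. Its average over all $\mu$ of size $m$ is $T_m$. Fourier inversion and Jensen's inequality give
$$|\mathcal C_k|^2\binom nr^{-2k}=2^{-N}\sum_\mu\tilde T(\mu)^k\ge t_k .$$
Moreover, $\binom nr^2$ is the largest of the $q+1$ terms in $M=\sum_s\binom ns\binom n{q-s}$. Therefore
$$|\mathcal C_k|^2M^{-k}\ge(q+1)^{-k}t_k. \tag{4.6}$$

Next we bound the number of overlaps. Take $a$ uniformly from $\mathcal C_k$, and let $e_x$ be the number of its sets that contain $x$. Put $S_p=\mathbb E\sum_xe_x(e_x-1)^p$. Then $S_0=kr$ and $S_1=\mathbb E\sum_{i\ne j}|a_i\cap a_j|$.

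Fix $i\ne j$, and condition on $a_i\setminus a_j$, on $a_j\setminus a_i$ and on all the other sets. Closedness places no condition on $a_i\cap a_j$. This intersection is therefore a uniform subset of given size in a set of at least $n-2r\ge n/2$ points. The other sets have total size at most $kr$, so
$$\mathbb E\sum_{x\in a_i\cap a_j}(e_x-2)\le\frac{2kr}n\,\mathbb E|a_i\cap a_j|\le2q\,\mathbb E|a_i\cap a_j| .$$
Summing over $i\neq j$ gives $S_2-S_1\le2qS_1$. Together with $S_1^2\le S_0S_2$, this yields $S_1\le kr(1+2q)$.

By Markov's inequality, at least half of the closed tuples have $\sum_{i\ne j}|a_i\cap a_j|\le kq(1+2q)$. Color the sets of such a tuple greedily by positive integers $\sigma_i$, so that intersecting sets get different colors. Each $\sigma_i$ is at most one more than the number of other sets that meet $a_i$. Hence $\sum_i\sigma_i\le3q^2k$.

There are $\binom{3q^2k}k\le A^k$ color sequences with this property. One of them is therefore a proper coloring for a set $\Omega_k$ of at least $|\mathcal C_k|/(2A^k)$ tuples. By (4.6) and $4(q+1)^k\le A^k$, this proves the second inequality.

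Relabel the positions so that this sequence $\sigma$ is nondecreasing. A permutation that preserves $\sigma$ reverses only pairs of equal color. Such sets are disjoint, so $s_\pi=1$ on $\Omega_k$. These permutations form a subgroup whose index is the number of rearrangements of $\sigma$, which is at most $A^k$. The first inequality now follows from (4.5). ∎

### 4.3 From cross links to modes

We now construct a test function that is orthogonal to the fitted modes and still fluctuates. Consider
$$P(x)=\sum_{j=2,4,\dots,K}p_j(x/W)^j,\qquad\psi=(P-P(W))\,\mathbf 1_{[-W,W]} .$$
Let $B$ be the matrix of size $K/2$ with entries $B_{kj}=W^{k-j}\Lambda_k(\operatorname{tr}H^j)$, for even $k$ and $j$. Then $\Lambda_k(\operatorname{tr}P(H))=W^{-k}(Bp)_k$.

The matrix $B$ is triangular, so Lemma 2 gives $\det B\ge A^{-K^2/2}$. By (2.1), (4.4) and $K\le W^2$, we have $|B_{kj}|\le\binom jk$, and hence $\|B\|\le2^K$. Its singular values $\beta_1\ge\beta_2\ge\cdots$ satisfy $2^{Kd}\beta_{d+1}^{K/2-d}\ge\det B$. Consequently
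$$\beta_{d+1}\ge(2A)^{-K/\delta}.$$

Since $\psi$ is even, the conditions $\int\psi\,d\rho_k=0$ for $k\ge1$ amount to at most $d$ linear equations for $p$. They have a unit solution in the span of the first $d+1$ right singular vectors of $B$. Both $k!\,W^{-2k}$ and $t_k$ are nonincreasing along even $k\le K$. For this $p$, (4.3) and Lemma 2 therefore give
$$\operatorname{Var}\operatorname{tr}P(H)\ge\frac{K!}{W^{2K}}A^{-3K}t_K\,\beta_{d+1}^2\ge(3q)^{-12K/\delta}\Big(\frac K{W^2}\Big)^Kt_K. \tag{4.7}$$

It remains to remove the levels outside the window. The function $P-P(W)-\psi$ vanishes on the window and is bounded by $\sqrt{K/2}\,|x/W|^K$ outside it. Take $s=\lfloor W^2/e\rfloor\ge K$. By (2.1),
$$\big\|\operatorname{tr}\big(P-P(W)-\psi\big)(H)\big\|_2^2\le\frac K2\langle\operatorname{tr}(H/W)^{2s}\rangle\le\frac K2e^{-s}\le K^2e^{-W^2/3}. \tag{4.8}$$
Finally, $\|\psi'\|_\infty\le K^2/W$. Lemma 1 with (4.7) and (4.8) proves Theorem 1. ∎

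### 4.4 The number of modes

**Corollary 1.** *Let $0<\zeta<1$.*

*(a) Fix $q$ and $w>0$, and let $W=w\sqrt N$. There is a $c>0$ such that, for large $N$, every linear unfolding with $d\le cN$ has*
$$\Sigma(\Delta)\ge e^{-\zeta N}D\Delta .$$

*(b) Let $q\to\infty$ with $q=o(N)$, and let $W=2\sqrt N$. For large $N$, every linear unfolding with $2d\le(1-\zeta)(N/2q)\log q$ has*
$$\Sigma^2(1)\ge\exp\big(Nq^{-1+\zeta/4}\big)\ge\exp\big(N^{\zeta/4}\big).$$

*Proof.* Let $Z$ be the symmetric difference of $K/2$ independent uniform $q$-sets, so that $t_K=\sum_\mu\mathbb P(Z=\mu)^2$. Each index belongs to $Z$ with probability $(1-g)/2$, where $g=(1-2q/N)^{K/2}$. Let $h$ be the binary entropy. Jensen's inequality and subadditivity of entropy give
$$t_K\ge\exp\Big[-Nh\Big(\frac{1-g}2\Big)\Big]\ge2^{-N}e^{Ng^2/2}. \tag{4.9}$$

For (a), take $\delta=1/2$ and $K=4cN+O(1)$ with $K\ge4cN$. Since $1-g\le qK/N$, the first term on the right of (4.1) is at least $\exp[-O(c\log(1/c))N]$. For small $c$, this is exponentially larger than both $e^{-\zeta N}$ and $Ke^{-w^2N/6}$.

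For (b), take $\delta=\zeta/4$ and $K=(1-\zeta/2)(N/2q)\log q+O(1)$. Then $g^2\ge q^{-1+\zeta/3}$ for large $N$. The factors multiplying $t_K^{1/2}$ in (4.1) are $\exp[-O(N\log^2q/q)]$. Both $N\log^2q/q$ and $\log N$ are $o(Nq^{-1+\zeta/3})$, and the subtracted term is $o(1/D)$. The claim follows from (4.9). ∎

By part (a), an unfolding with $o(N)$ modes cannot give RMT rigidity on such a window over an exponentially large number of level spacings. Since $w$ is arbitrary, this also holds when the spectral average is weighted by $e^{-x^2/2}$.

For the Q-Hermite fit, part (b) requires $l\ge(1-o(1))(N/2q)\log q$. When $q=N^{1-o(1)}$, this reproduces (1.1) with its constant.

## 5 Scale fluctuations and the Q-Hermite fit

The fits in [1] omit a few percent of the levels at each end. This corresponds to fixed $W$, where Theorem 1 gives no growing bound. We now keep $W$ fixed and consider two limits.

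* For fixed $q$, we have $\lambda\sim2q^2/N$ and $E_0\sim\sqrt{2N}/q$.
* In the double scaling limit, $q^2/N$ tends to a positive constant, and so does $\lambda$.

Constants $c,C$ may depend on $W$, on the limit considered and on other fixed parameters. They do not depend on $N$, $\Delta$ or the unfolding.

**Theorem 2.** *Fix $q$, $W$ and $0<\zeta<1$, and let $l=o(N)$. For large $N$, every Q-Hermite unfolding of order $l$ has*
$$\Sigma(\Delta)\ge D\Delta\,N^{-(1+\zeta)l/2-C}.$$
*In particular, if $l\le(1-\zeta)N/\log_2N$, then $\Sigma^2(\Delta)\ge\Delta^2\,2^{\zeta^2N}N^{-C}$.*

**Theorem 3.** *Fix $W$ and take the double scaling limit. For large $N$, every Q-Hermite unfolding of order $l\le N^{3/4}/\log N$ has*
$$\Sigma(\Delta)\ge D\Delta\,e^{-CN/\sqrt{\log N}}.$$

The only information we need about the average density is the global law [11]. It states that $\langle\rho\rangle$ converges weakly to the standard Gaussian for fixed $q$, and to $\rho_{\rm QH}$ with the limiting $\eta$ in the double scaling limit. We also note from (2.3) that, in both limits, $1/\rho_{\rm QH}$ is analytic and uniformly bounded on the complex disc $|x|\le1$.

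### 5.1 A constraint from scale fluctuations

A successful fit must also work after a small rescaling of the spectrum. This forces the product of one polynomial with several explicit functions to be nearly polynomial. Define
$$\theta=x\frac d{dx},\qquad f_j=\rho_{\rm QH}\,\theta^j\frac1{\rho_{\rm QH}} .$$
We write $[u^s]G$ for the Taylor coefficients of $G$ in the variable $u=x/E_0$, and $\|P\|=\max_s|[u^s]P|$.

**Lemma 3.** *Consider a Q-Hermite unfolding of order $l$ in either limit, with $N$ large. Either $\varepsilon\ge c/M$, or there is a polynomial $P$ of degree at most $l$ with $\|P\|=1$ such that, for $0\le j\le N$ and $l<s\le S\le N$,*
$$|[u^s](f_jP)|\le(CE_0)^s\Big(C^SM^{C(j+1)}\varepsilon+C^{j+1}E_0^{-S}\max_{|u|=1/2}|f_j|\Big). \tag{5.1}$$

*Proof.* Assume $\varepsilon<c/M$. By Lemma 1, the coefficients of $P_J$ are square integrable. The density of the law of $e^tJ$ with respect to that of $J$ is
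$$\mathcal L_t=\exp\big[-Mt+\tfrac12(1-e^{-2t})|J|^2\big].$$
For complex $|t|\le1/(16M)$ we have $|\mathcal L_t|^2\le e^{1/8}e^{|J|^2/(4M)}$, and hence $\|\mathcal L_t\|_2\le2$. For $j\ge1$, the derivative $Y_j=\partial_t^j\mathcal L_t|_{t=0}$ has mean zero, and Cauchy's estimate gives $\|Y_j\|_2\le2\,j!\,(16M)^j$.

Write $\omega(\psi)=\langle\int\psi\,d\rho\rangle$, and let $\psi\in C^j$ be supported in the window. Differentiating with respect to the scale gives $\omega(\theta^j\psi)=\langle Y_j\int\psi\,d\rho\rangle$. Put $P_j=\langle Y_jP_J\rangle$, a polynomial of degree at most $l$. The term $\rho_0$ drops out because $\langle Y_j\rangle=0$, so Lemma 1 yields
$$\Big|\omega(\theta^j\psi)-\int\psi\,\rho_{\rm QH}P_j\,dx\Big|\le CW^2\|Y_j\|_2\,\varepsilon\|\psi'\|_\infty. \tag{5.2}$$

Take $j=1$ and let $\psi$ be a fixed narrow bump at the origin. By the global law, $\omega(\theta\psi)$ tends to $-\int\psi\,(x\rho_\infty)'dx\ne0$, where $\rho_\infty$ is the limiting density. If $c$ is small enough, (5.2) shows that $\|P_1\|$ is bounded below. We set $P=P_1/\|P_1\|$.

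To extract a Taylor coefficient, choose $p(z)=(1-z^2)^{j+2}Q(z)$ with $\deg Q\le S$ and
$$\int_{-1}^1p(z)z^a\,dz=\delta_{as}\qquad(0\le a\le S).$$
The weight $(1-z^2)^{j+2}$ is at least $(3/4)^{j+2}$ on $[-\frac12,\frac12]$. The normalized Legendre polynomials of this interval, up to degree $S$, have coefficients at most exponential in $S$. The inverse Gram matrix of the monomials is therefore at most exponential in $S+j$. Hence the absolute coefficients of $p$ sum to at most $\frac12C_0^{S+j}$, for an absolute constant $C_0\ge1$.

Let $w_0=\min(W,1/(2C_0))$. Put $\chi(x)=p(x/w_0)/w_0$ for $|x|\le w_0$, and $\chi=0$ elsewhere. Then $\chi\in C^{j+1}$ is orthogonal to the polynomials of degree at most $l$. Integration by parts shows the same for $\theta^i\chi$, $i\le j$.

Apply $\omega\circ\theta$ to the Leibniz identity
$$\chi\,\theta^j\frac1{\rho_{\rm QH}}=\sum_{i=0}^j(-1)^i\binom ji\theta^{j-i}\Big(\frac{\theta^i\chi}{\rho_{\rm QH}}\Big),$$
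and use (5.2) on every term. On the left, the integral in (5.2) is $\int\chi f_jP_1\,dx$. On the right, all such integrals vanish by orthogonality. The derivatives of the test functions are bounded by $C^S(CN)^{j+1}$. Since $N\le M$, we obtain
$$\Big|\int\chi f_jP\,dx\Big|\le C^SM^{C(j+1)}\varepsilon .$$

Finally, expand $f_jP$ in its Taylor series. The terms up to degree $S$ contribute exactly $(w_0/E_0)^s[u^s](f_jP)$ to this integral. By Cauchy's estimate on $|u|=1/2$, the remaining terms contribute at most $2C_0^{S+j}(2w_0/E_0)^S\max_{|u|=1/2}|f_j|$. This proves (5.1). ∎

### 5.2 Fixed $q$

The singularities of $\rho_{\rm QH}$ prevent the coefficients in (5.1) from all being small. The following is proved in appendix A.

**Lemma 4.** *Fix $q$ and $m\ge1$, and let $l=o(N)$. For large $N$ there is an integer $\nu$ with $l<\nu\le(1+1/m)l+C$ such that every $P$ of degree at most $l$ with $\|P\|=1$ satisfies*
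$$\max_{j\le m,\ l<s\le\nu}|[u^s](f_jP)|\ge C^{-l}N^{-C}.$$
*Moreover, $|f_j|\le N^C$ for $j\le m$ and $|u|\le1/2$.*

*Proof of Theorem 2.* If $\varepsilon\ge c/M$ we are done. Otherwise apply both lemmas with $m=\lceil2/\zeta\rceil$ and $S=2\nu+C'$. Since $E_0$ is of order $\sqrt N$, a large constant $C'$ makes the second term of (5.1) less than half the lower bound in Lemma 4. Hence
$$\varepsilon\ge C^{-l}N^{-C}E_0^{-\nu}.$$
For large $N$ we have $E_0\le\sqrt N$ and $C^{-l}\ge N^{-\zeta l/4}$, which gives the theorem. ∎

### 5.3 The double scaling limit

In this limit we let the number of scale derivatives grow with $N$. Put
$$l=\lfloor N^{3/4}/\log N\rfloor,\qquad m=\lceil N^{1/2}(\log N)^{-3/2}\rceil,\qquad X=N/\sqrt{\log N}.$$
The following is proved in appendix B.

**Lemma 5.** *There is a constant $B$ such that, for large $N$, every $P$ of degree at most $l$ with $\|P\|=1$ satisfies*
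$$\max_{l<s\le Bl}|[u^s](f_mP)|\ge e^{-CX}.$$
*Moreover, $|f_m|\le e^{o(X)}$ for $|u|\le1/2$.*

*Proof of Theorem 3.* It suffices to treat this value of $l$. Since $\log M=O(\sqrt N\log N)$, we have $m\log M=O(X)$, and the case $\varepsilon\ge c/M$ is immediate. Otherwise use (5.1) with $j=m$ and $S=\lceil C'X\rceil\le N$. Here $E_0$ is bounded and at least $2$. For large $C'$, the second term is therefore less than half the lower bound in Lemma 5. The first term is $e^{O(X)}\varepsilon$, so $\varepsilon\ge e^{-O(X)}$. ∎

### 5.4 Is the order $N/\log_2N$ sufficient?

We do not prove that any unfolding restores RMT rigidity. We can show, however, that on a fixed window a fit of order (1.1) does no better than one of order $(1+\zeta)N/\log_2N$. Let $h_k$ be the orthonormal Q-Hermite polynomials.

**Proposition 1.** *Fix $q$, $W$ and $\zeta>0$. Consider a Q-Hermite unfolding with $P_J=\sum_{k\le L}a_kh_k$, where $L\le N^{1+o(1)}$ and $|a_k|\le e^{o(N)}$ uniformly. There is a Q-Hermite unfolding of order at most $(1+\zeta)N/\log_2N$ whose $\Sigma(\Delta)$ differs from that of the first by $o(1)$.*

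*Proof.* The recursion is $b_{k+1}h_{k+1}=xh_k-b_kh_{k-1}$, with $b_k^2=(1-\eta^k)/(1-\eta)$. The $b_k$ increase, and $b_k^2\ge c\min(k,N)$. Fix a small $\beta>0$. On the circle $|x|=R=N^{1/2-\beta}$ we get, for $k\le L$,
$$|h_k(x)|\le\prod_{j\le k}(1+R/b_j)\le\exp\big(N^{1-\beta+o(1)}\big).$$
Thus $|P_J|\le e^{o(N)}$ on this circle. Truncate the Taylor series of $P_J$ at degree $l=\lfloor(1+\zeta)N/\log_2N\rfloor$. On the window, this changes $P_J$ by at most
$$e^{o(N)}(W/R)^l=e^{o(N)}\,2^{-(1+\zeta)(1-2\beta)N/2}.$$
For small $\beta$ this is $o(1/D)$, so every fitted level count changes by $o(1)$. ∎

## 6 Discussion and conclusions

The number of modes needed to unfold the SYK spectrum depends on both the window and the basis. On a central window of extensive width, no basis at fixed $q$ can improve on the order $N$ proposed in [1]. On the whole spectrum, the logarithm in (1.1) is also necessary when $q=N^a$ with $0<a<1$.

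On a fixed window at fixed $q$, the estimate (1.1) for the Q-Hermite fit can be lowered by a factor of order at most $\log^2N$. If a fit of order (1.1) with subexponential coefficients restores rigidity, the smallest successful order is $(1+o(1))N/\log_2N$. For $N=32$ this expression equals $6.4$, close to the order eight used in [1], although our asymptotic estimates do not apply at this size.

In the double scaling limit, (1.1) does not give the required Q-Hermite order. A small change of scale displaces all the zeros of $\rho_{\rm QH}$, and a polynomial of low degree cannot compensate for this.

Three questions remain open.

1. At fixed $q$, is the factor $\log N$ needed on an extensive window? The loss $(3q)^{-6K/\delta}$ in Theorem 1 prevents us from deciding this.
2. What happens for nonlinear fits? Theorems 2 and 3 use a weight of fixed width, and do not cover fits in which the width is a free parameter.
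3. Do the bounds hold for typical realizations? Like the number variance itself, they are statements about mean squares.

## A Approximation at fixed $q$

We prove Lemma 4. Constants may depend on $m$ and $q$.

**Reduction to powers of one function.** For complex $|u|\le3/4$ we have $|\varphi|<1$. The term $k=0$ then gives the sum in (2.3) up to a factor $1+O(e^{-cN})$. Define
$$\hat f_j=e^{-2\varphi^2/\lambda}\,\theta^je^{2\varphi^2/\lambda},\qquad g=\varphi\tan\varphi,\qquad v=\frac1{1-u^2},\qquad\kappa=\frac4\lambda .$$
Since $\theta=\tan\varphi\,\partial_\varphi$,
$$\hat f_{j+1}=\theta\hat f_j+\kappa g\hat f_j,\qquad\theta g=v-1+vg,\qquad\theta v=2v(v-1).$$
Thus $\hat f_j$ is a polynomial in $g$, $v$ and $\kappa$, of degree $j$ in $g$ and with leading term $\kappa^jg^j$. This and Cauchy's estimate give, for $j\le m$ and $|u|\le1/2$,
$$|\hat f_j|\le N^C,\qquad|f_j-\hat f_j|\le e^{-cN}. \tag{A.1}$$
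Inverting the triangular relation, we find a fixed integer $p$ such that
$$(1-u^2)^pg^j=\sum_{i\le j}B_{ji}(u)\hat f_i\qquad(j\le m). \tag{A.2}$$
The $B_{ji}$ are polynomials of bounded degree, with coefficients at most $N^C$ in absolute value.

**Hermite interpolation.** For an integer $n\ge1$, to be chosen below, put
$$\Pi(z)=\prod_{k=-n}^n(z-k)^{m+1},\qquad\nu=(m+1)(2n+1)-1.$$
Interpolate $z\mapsto e^{2iz\varphi}$ at the zeros of $\Pi$, with multiplicity. Let $I_b(\varphi)$ be the value of the interpolating polynomial at an integer $b$ with $|b|\le\nu$. The interpolation is exact on polynomials of degree at most $\nu$, so
$$I_b(\varphi)=e^{2ib\varphi}+O(\varphi^{\nu+1}).$$

For $|b|\le n$ we have $I_b=e^{2ib\varphi}$. Otherwise Hermite's formula reads
$$I_b(\varphi)=\sum_{k=-n}^n\frac1{2\pi i}\oint_{|z-k|=1/2}\frac{\Pi(b)}{\Pi(z)}\,\frac{e^{2iz\varphi}}{b-z}\,dz .$$
Here $|\Pi(b)|\le(2\nu)^{\nu+1}$, while $|\Pi(z)|\ge(2^{-2n-1}n!^2)^{m+1}$ on the contours. The ratio is at most $C^n$. Hence $I_b$ is a combination of the functions $\varphi^je^{2ik\varphi}$, with $j\le m$ and $|k|\le n$, whose coefficients are bounded by $C^n$.

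For $2a\le\nu$, expand $u^{2a}=\sin^{2a}\varphi$ in exponentials. Replace each exponential by the corresponding $I_b$ and take the even part in $\varphi$. This gives
$$u^{2a}=\sum_{j\le m}\varphi^j\tau_j+O(u^{\nu+1}).$$
For even $j$, $\tau_j$ is a polynomial in $u$ of degree at most $2n$. For odd $j$, it is $\sin\varphi\cos\varphi$ times a polynomial of degree at most $2n-2$. In both cases $u^m\varphi^j\tau_j$ equals $g^j$ times a polynomial of degree at most $2n+m$, with coefficients bounded by $C^n$.

Multiply by $u^m(1-u^2)^p$ or by $u^{m+1}(1-u^2)^p$, and use (A.2). This expresses $(1-u^2)^pu^t$ through the $\hat f_j$, modulo $u^{\nu+1}$, for every $m\le t\le\nu$. Taking linear combinations with the Taylor coefficients of $(1-u^2)^{-p}$, we obtain
$$u^t=\sum_{j\le m}Q_{tj}(u)\hat f_j+O(u^{\nu+1})\qquad(m\le t\le\nu). \tag{A.3}$$
The $Q_{tj}$ have degree at most $2n+C_1$, for a constant $C_1\ge m$, and coefficients bounded by $C^nN^C$.

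**Recovering the polynomial.** Choose the least $n$ with $\nu-2n-C_1>l$. Then $\nu\le(1+1/m)l+C$. For $i\le l$, multiply (A.3) with $t=\nu-i$ by $P$ and take the coefficient of $u^\nu$. The left side gives $[u^i]P$. The right side involves only coefficients of $\hat f_jP$ in degrees between $l+1$ and $\nu$. Therefore
$$1=\|P\|\le C^lN^C\max_{j\le m,\ l<s\le\nu}|[u^s](\hat f_jP)|.$$
By (A.1), replacing $\hat f_j$ by $f_j$ changes these coefficients by at most $2^{\nu+1}e^{-cN}$. This is negligible because $l=o(N)$. ∎

## B Approximation in the double scaling limit

We prove Lemma 5 by showing that $P$ would otherwise have more than $l$ zeros. Put $k_0=\lfloor l/m\rfloor+1$. For large $N$ we have $l<mk_0\le2l$ and $k_0=o(m)$, and $lk_0$ is of order $X$. Both $m\log m$ and $l\log l$ are $o(X)$.

**Bounds on $f_m$.** By (2.3), with $u_0=1$,
$$f_1=\frac{u^2}{1-u^2}+\sum_{k\ge1}\frac{2u^2}{u_k^2-u^2},\qquad f_{j+1}=\theta f_j+f_1f_j .$$
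Thus $f_m$ is meromorphic, with poles of order at most $m$ at the points $\pm u_k$. The ratios $u_{k+1}/u_k$ lie between $\cosh(\lambda/2)$ and $e^{\lambda/2}$.

Let $R=(u_{2k_0}u_{2k_0+1})^{1/2}$, so that $\log R$ is of order $k_0$. We have $|f_1|\le Ck_0$ whenever $|u|\le2R$ and $u$ stays at a fixed relative distance from the poles. Apply Cauchy's estimate to
$$f_m(u)=\partial_y^m\exp\Big(\int_0^yf_1(ue^t)\,dt\Big)\Big|_{y=0}.$$
This gives $|f_m|\le m!\,C^me^{Ck_0}=e^{o(X)}$, both for $|u|\le1/2$ and for $|u|=R$.

Near $u_k$, with $1\le k\le k_0$, write $u=u_ke^y$. A local branch of $1/\rho_{\rm QH}$ is a constant times $a(y)/y$. Here $a$ is analytic, $a(0)=1$, and $|\log a|\le Ck_0$ for $|y|\le c$. Differentiating the pole and the regular part separately gives, for $|y|\le c/2$,
$$f_m=\frac{(-1)^mm!}{a(y)\,y^m}\Big(1+O\big(C^me^{Ck_0}|y|^{m+1}\big)\Big).$$
Since $k_0=o(m)$, the error is less than $1/2$ on disjoint discs $|u-u_k|\le c_1u_k$, for a small constant $c_1$. On each disc, $1/f_m$ is analytic, is bounded by $e^{Ck_0}$ and has a zero of order $m$.

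**An auxiliary function.** Let $T$ be the Taylor polynomial of degree $l$ of $f_mP$, and put
$$Q=\prod_{k=0}^{2k_0}(1-u^2/u_k^2)^m,\qquad G=Q\,(f_mP-T).$$
The polynomials $P$, $T$ and $Q$ have degree $O(l)$ and coefficients at most $e^{o(X)}$. Hence $G$ is analytic for $|u|\le R$ and is bounded there by $e^{O(X)}$.

Choose a large integer $B$. The terms of degree above $Bl$ in the Taylor series of $G$ then sum to at most $\frac12e^{-X}$ for $|u|\le R^{2/3}$.

Suppose that $|[u^s](f_mP)|\le e^{-C_2X}$ for all $l<s\le Bl$. If $C_2$ is large enough in terms of $B$, the remaining terms also sum to at most $\frac12e^{-X}$. Thus $|G|\le e^{-X}$ for $|u|\le R^{2/3}$. This region contains all $k_0$ discs, because $u_{k_0}=O(R^{1/2})$.

**Counting zeros.** Around each $u_k$, choose a circle with radius between $c_1u_k/2$ and $c_1u_k$ that stays at distance at least $cu_k/l$ from all zeros $z_i$ of $P$. On this circle $|u-z_i|\ge(c/l)(1+|z_i|)$.

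The norm $\|P\|=1$ is at most the absolute leading coefficient times $\prod_i(1+|z_i|)$. Hence $|P|\ge(c/l)^l=e^{-o(X)}$ on the circle. We also have $|Q|\ge e^{-O(l)}$ there. For large $N$, it follows that
$$\Big|P-\frac T{f_m}\Big|=\frac{|G|}{|Qf_m|}\le e^{-X+o(X)}<|P| .$$
By Rouché's theorem, $P$ has as many zeros inside the circle as $T/f_m$, and hence at least $m$. In total $P$ has at least $mk_0>l$ zeros, a contradiction. ∎
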